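# ON THE CONVERGENCE OF ALGORITHMS WITH APERIODIC RESTART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer proved that a monotonic point-to-set algorithm, under compactness and semi-continuity hypotheses, converges if it is restarted periodically and has finitely many fixed-points on each level set. We determine how fast the gap $k_m$ after the $m$-th restart may grow. Each such algorithm with a finite fixed-point set tolerates some gaps tending to infinity. A schedule works for all the semialgebraic ones if and only if $k_m=o(\log\log m)$.

We then replace finiteness by a Łojasiewicz inequality with exponent in $(1/2,1)$. Steps are bounded by a multiple of a Lipschitz residual, and sufficient decrease is required only at restarts. A schedule makes all bounded sequences of all such algorithms converge, for a given exponent and step constant, if and only if an explicit series converges. Taken over all real analytic objectives and all step constants, the condition is $k_m=o(\log m)$. Sufficient conditions are also given for bounded Fletcher-Reeves and step-capped Davidon-Fletcher-Powell iterates on analytic functions.

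## 1. Introduction

A restart algorithm takes a reliable step, such as a steepest descent step, at iterations $0=n_1<n_2<\cdots$. Little is known about its other steps except that they do not increase the objective. We call $\{n_m\}$ the *schedule* and $k_m=n_{m+1}-n_m$ the *gaps*.

For arbitrary gaps, results going back to Zangwill [13] describe the accumulation points of the restart subsequence. Meyer [9, Theorem 3.1] proved convergence of the entire sequence for constant gaps, assuming finitely many fixed-points on each level set. He also gave a non-convergent example with unbounded gaps.

The finiteness assumption has since been replaced by Łojasiewicz inequalities in work of Absil, Mahony and Andrews [1], Attouch, Bolte and Svaiter [4], and Frankel, Garrigos and Peypouquet [6]. These theorems require a quantified decrease at every step. Themelis, Stella and Patrinos [12] follow each forward-backward step by one safeguarded step bounded by a multiple of the residual.

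The closest result known to us is that of Qiu, Ma, Li and Milzarek [11], who require descent only along a subsequence. They assume that the displacement within each window is at most a bounded multiple of the gradient at its start, up to errors satisfying summability conditions. This essentially covers Corollary 3.3 below when the gaps are bounded. For unbounded gaps, the ratio of displacement to gradient can be exponential in $k_m$.

We give necessary and sufficient conditions on the schedule itself. Section 2 stays in Meyer's setting and contains his theorem. Section 3 removes periodicity and finiteness together, under quantitative hypotheses on the steps. Its Theorem 3.2 is our principal result. Section 4 gives sufficient conditions for two classical restart methods. The necessity statements concern classes of algorithms and are proved by the examples in the Appendix.

## 2. The Modulus Approach

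Let $\phi$ be continuous on a closed set $G\subset\mathbb R^n$, and let $S$ and $T$ map $G$ into its non-empty subsets. A *run* is a sequence in $G$ such that $y_{i+1}\in S(y_i)$ when $i\in\{n_m\}$, and $y_{i+1}\in T(y_i)$ otherwise. The choice from $T(y_i)$ may depend on the whole past. Steps $n_m,\dots,n_{m+1}-1$ form *cycle* $m$. The set of *fixed-points* is $F=\{z\mid S(z)=\{z\}\}$.

A schedule is *safe* for a class of systems $(G,\phi,S,T)$ if, with that schedule, every bounded run of every system in the class converges. In all our classes $\phi(y_i)$ is non-increasing. For a bounded run we write
$$x_m=y_{n_m},\qquad \phi^*=\lim\phi(y_i),\qquad D_m=\phi(x_m)-\phi^*.$$
The letters $c$ and $C$ denote positive constants independent of the iteration. Their values may change from line to line.

We call $(G,\phi,S,T)$ a *Meyer system* if $G$ is compact and:

(M1) $S$ has a closed graph, and $\phi(z')<\phi(z)$ whenever $z\notin F$ and $z'\in S(z)$.

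(M2) $\phi(z')\le\phi(z)$ for $z'\in T(z)$. If $z_j\to p\in F$ and $z_j'\in T(z_j)$, then $z_j'\to p$.

(M3) Each level set of $\phi$ meets $F$ in a finite set.

(These are the hypotheses of [9, Theorem 3.1] on a closed domain. Take $T$ to be the union of the intermediate mappings, and restrict to a compact set containing the values of all the mappings.)

By (M1), $F$ contains the minimizers of $\phi$. It is closed, since a limit $p$ of fixed-points satisfies $p\in S(p)$. For $t\ge0$ define
$$\rho(t)=\sup\{\operatorname{dist}(z,F)\mid z'\in S(z),\ \phi(z)-\phi(z')\le t\},$$
$$\mu(t)=\sup\{\phi(z)-\phi(p)\mid p\in F,\ z\in G,\ \|z-p\|\le t\},$$
$$\omega(t)=\max\big\{t,\ \sup\{\|z'-p\|\mid p\in F,\ \|z-p\|\le t,\ z'\in S(z)\cup T(z)\}\big\}.$$

These functions are non-negative and non-decreasing, and they tend to $0$ with $t$. For $\rho$, any limit of pairs $(z,z')$ whose decrease tends to zero has $z\in F$ by (M1). For $\mu$, use uniform continuity. For $\omega$, pass to a convergent subsequence of the points $p$, and use (M2) or the closed graph of $S$.

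Let $\omega^k$ denote the $k$-fold composition of $\omega$, and put
$$\varepsilon_m=\rho(\mu(\rho(2/m))).$$
This sequence tends to zero and depends only on the system.

**Theorem 2.1:** Let $\{y_i\}$ be a run of a Meyer system, and let $e_m=\operatorname{dist}(x_m,F)$.

(1) We have $e_m\to0$. If $\omega^{k_m}(e_m)\to0$, in particular if the gaps are bounded, then $\{y_i\}$ converges to a point of $F$.

(2) If $F$ is finite, then $e_m\le\varepsilon_m$ for all large $m$. Moreover, there are integers $h_m\to\infty$, depending only on the system, such that every run with $k_m\le h_m$ for all large $m$ converges to a point of $F$.

**Proof:** The restart step at $x_m$ decreases $\phi$ by at most $D_m-D_{m+1}$. Hence
$$e_m\le\rho(D_m-D_{m+1})\to0. \tag{2.1}$$
Let $p_m\in F$ be nearest to $x_m$. By induction on $i$,
$$\|y_i-p_m\|\le\omega^{i-n_m}(e_m)\le\omega^{k_m}(e_m)\qquad(n_m\le i\le n_{m+1}).$$
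If the right side tends to zero, then $y_{i+1}-y_i\to0$, and all accumulation points lie in the finite set $F\cap\{\phi=\phi^*\}$. A bounded sequence whose steps tend to zero has a connected set of accumulation points (Ostrowski [10], used in the same way in [9]). This proves (1).

Now let $F$ be finite. Since $\phi(p_m)\to\phi^*$, there is an $m_0$ such that $D_{m_0}\le1$ and $\phi(p_m)=\phi^*$ for $m\ge m_0$. Let $m\ge2m_0$. There are at least $m/2$ indices $l\in[m_0,m]$, so one of them satisfies $D_l-D_{l+1}\le2/m$. By (2.1),
$$D_m\le D_l\le\mu(e_l)\le\mu(\rho(2/m)).$$
A second use of (2.1) gives $e_m\le\rho(D_m)\le\varepsilon_m$.

Let $h_m$ be the largest $k\in\{1,\dots,m\}$ with $\omega^k(\varepsilon_m)\le1/k$, or $1$ if there is none. For fixed $k$ we have $\omega^k(\varepsilon_m)\to0$, so $h_m\to\infty$. If $k_m\le h_m$ and $m$ is large, then $\omega^{k_m}(e_m)\le1/h_m$. Thus (1) applies. ∎

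The admissible growth depends on the system. To see how much growth a whole class admits, call a system *semialgebraic* if $G$ and the graphs of $\phi$, $S$ and $T$ are semialgebraic. Call it *calm* if $\omega(t)\le Ct$ for all $t\ge0$.

**Theorem 2.2:** A schedule is safe

(a) for all Meyer systems if and only if its gaps are bounded;

(b) for all semialgebraic Meyer systems with $F$ finite if and only if $k_m=o(\log\log m)$;

(c) for all calm semialgebraic Meyer systems with $F$ finite if and only if $k_m=o(\log m)$.

When the condition holds, the limits belong to $F$. When it fails, there is a counterexample in the plane with exactly two fixed-points.

**Proof:** Necessity is proved in Example 1 of the Appendix. Sufficiency in (a), which is Meyer's theorem when the gaps are constant, follows from Theorem 2.1(1).

In cases (b) and (c), the functions $\rho,\mu,\omega$ are semialgebraic by the Tarski-Seidenberg theorem. A semialgebraic function that tends to zero as $t\downarrow0$ is bounded by a positive power of $t$ near $0$ [5, Chapter 2]. Hence there are $\beta,t_0\in(0,1)$ such that all three functions are at most $t^\beta$ on $[0,t_0]$. By Theorem 2.1(2), $e_m\le m^{-\eta}$ for large $m$, where $\eta=\beta^3/2$.

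In case (b), $\beta^{k_m}\ge(\log m)^{-1/2}$ for large $m$. Therefore
$$m^{-\eta\beta^j}\le\exp(-\eta\sqrt{\log m})\le t_0\qquad(0\le j\le k_m).$$
Induction on $j$ now gives $\omega^j(e_m)\le m^{-\eta\beta^j}$ for $j\le k_m$, so $\omega^{k_m}(e_m)\to0$.

In case (c), $\omega^{k_m}(e_m)\le C^{k_m}m^{-\eta}\to0$. Theorem 2.1(1) completes both cases. ∎

## 3. Aperiodic Restart with Non-Isolated Fixed-Points

We now allow $F$ to contain continua, and $G$ need only be closed. Let $1/2<\theta<1$ and $\kappa>0$. A system has *type* $(\theta,\kappa)$ if there are positive constants $a,K_0,K,L$ with $KL\le\kappa$, and an $L$-Lipschitz *residual* $r:G\to[0,\infty)$, such that:

(L1) For $z'\in S(z)$, we have $\|z'-z\|\le K_0r(z)$ and $\phi(z')\le\phi(z)-a\,r(z)^2$.

(L2) For $z'\in T(z)$, we have $\|z'-z\|\le Kr(z)$ and $\phi(z')\le\phi(z)$.

(L3) Each zero $p$ of $r$ has a neighborhood $U_p$ and a constant $C_p$ such that $\phi(z')-\phi(p)\le C_p\,r(z)^{1/\theta}$ for $z\in U_p\cap G$ and $z'\in S(z)$.

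By (L1), $F=\{r=0\}$. The model case is $r=\|\nabla\phi\|$, where (L3) follows from the Łojasiewicz gradient inequality with exponent $\theta$. The intermediate steps need not decrease $\phi$ at all.

Put $\gamma=1/(2\theta-1)$, so that $\gamma>1$ and $2\theta\gamma=\gamma+1$. For $j\ge0$ let $I_j=\{m\mid 2^j\le m<2^{j+1}\}$. The first assertion of the following lemma is a standard rate estimate, and its proof follows Attouch and Bolte [3].

**Lemma 3.1:** Let $D_m$ be non-increasing with limit $0$, and suppose that $D_m-D_{m+1}\ge cD_{m+1}^{2\theta}$ for large $m$. Then $D_m=O(m^{-\gamma})$.

Suppose also that $0\le\ell_m\le Cw_m(D_m-D_{m+2})^{1/2}$, where $w_m\ge0$ and
$$\sum_{j\ge0}2^{-j\gamma/2}\Big(\sum_{m\in I_j}w_m^2\Big)^{1/2}<\infty. \tag{3.1}$$
Then $\sum\ell_m<\infty$. Condition (3.1) holds if $w_m=O(m^\epsilon)$ for every $\epsilon>0$.

**Proof:** We may assume that all $D_m$ are positive. Put $q=2\theta$ and let $m$ be large. If $D_m\le2D_{m+1}$, then
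$$D_{m+1}^{1-q}-D_m^{1-q}\ge(q-1)(D_m-D_{m+1})D_m^{-q}\ge(q-1)c\,2^{-q}.$$
Otherwise the left side is at least $(2^{q-1}-1)D_1^{1-q}$. Thus $D_m^{1-q}$ grows at least linearly, which gives the rate.

Next, $\sum_{m\in I_j}(D_m-D_{m+2})\le2D_{2^j}\le C2^{-j\gamma}$. The Cauchy-Schwarz inequality on each $I_j$ gives $\sum\ell_m<\infty$. The last assertion follows from $\gamma>1$. ∎

Let $A=\log(1+\kappa)$ and, when $\kappa<1$, let $B=-\log(1-\kappa)$. Define
$$\Lambda=\begin{cases}\exp\big(AB/(A+B)\big)&\text{if }\kappa<1,\\ 1+\kappa&\text{if }\kappa\ge1.\end{cases}$$
Up to a constant, $\Lambda^k$ is the largest factor by which the residual can rise within $k$ intermediate steps and still return to its starting value.

**Theorem 3.2:** Let $1/2<\theta<1$ and $\kappa>0$. For an arbitrary schedule, the following are equivalent.

(i) The schedule is safe for the systems of type $(\theta,\kappa)$.

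(ii) Every bounded run of every such system satisfies $\sum\|y_{i+1}-y_i\|<\infty$ and converges to a point of $F$.

(iii) The gaps satisfy
$$\sum_{j\ge0}2^{-j/(4\theta-2)}\Big(\sum_{m\in I_j}\Lambda^{2k_m}\Big)^{1/2}<\infty. \tag{3.2}$$

If the gaps are non-decreasing, (3.2) is equivalent to
$$\sum_{m\ge1}\Lambda^{k_m}\,m^{-\theta/(2\theta-1)}<\infty. \tag{3.3}$$

**Proof:** Clearly (ii) implies (i). Example 2 of the Appendix shows that (i) implies (iii).

Assume (iii), take a bounded run, and write $r_m=r(x_m)$. By (L1) and (L2),
$$a\,r_m^2\le D_m-D_{m+1}. \tag{3.4}$$
Hence the accumulation points of $\{x_m\}$ form a compact set on which $r=0$ and $\phi=\phi^*$. Finitely many neighborhoods $U_p$, with $p$ in this set, together contain $x_m$ for all large $m$. For such $m$,
$$D_{m+1}\le\phi(y_{n_m+1})-\phi^*\le Cr_m^{1/\theta}.$$
With (3.4), this gives the first hypothesis of Lemma 3.1.

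Let $\ell_m$ be the sum of the step lengths in cycle $m$. Write $k=k_m$ and $q_j=r(y_{n_m+j})$. The Lipschitz property gives
$$q_1\le(1+LK_0)r_m,\qquad |q_{j+1}-q_j|\le\kappa q_j\quad(1\le j<k),$$
and $q_k=r_{m+1}$ by definition.

Let $R=\max\{q_1,q_k\}$. Working forward from $q_1$ gives $q_j\le Re^{Aj}$ for $1\le j\le k$. If $\kappa\ge1$, it follows that $\sum_{j=1}^kq_j\le CR\Lambda^k$.

If $\kappa<1$, working backward from $q_k$ also gives $q_j\le Re^{B(k-j)}$. Both bounds equal $R\Lambda^k$ at $j^*=Bk/(A+B)$. Use the forward bound for $j\le j^*$ and the backward bound for $j>j^*$. Summing two geometric series, we obtain
$$\sum_{j=1}^kq_j\le R\Lambda^k\Big(\frac1{1-e^{-A}}+\frac1{1-e^{-B}}\Big).$$

In both cases, (3.4) yields
$$\ell_m\le K_0r_m+K\sum_{j=1}^{k-1}q_j\le C\Lambda^{k_m}(r_m+r_{m+1})\le C\Lambda^{k_m}(D_m-D_{m+2})^{1/2}.$$
Lemma 3.1 with $w_m=\Lambda^{k_m}$ shows that the run has finite length. Its limit lies in $F$ because $r_m\to0$. This proves (ii).

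Finally, let the gaps be non-decreasing, and put $E_j=2^{j(1-\gamma)/2}\Lambda^{k_{2^j}}$. The $j$-th term of (3.2) lies between $cE_j$ and $CE_{j+1}$. So does the sum over $I_j$ of the terms of (3.3). The two series therefore converge together. ∎

**Example:** For $b>0$, the gaps $k_m=1+\lfloor b\log m\rfloor$ are safe for type $(\theta,\kappa)$ exactly when
$$b\log\Lambda<\frac{1-\theta}{2\theta-1}.$$

In practice $\theta$ and $\kappa$ are seldom known. The next result identifies the schedules that work for analytic objectives whatever their values.

**Corollary 3.3:** For a given schedule, consider all bounded sequences $\{y_i\}$ for which there are a real analytic $f:\mathbb R^n\to\mathbb R$ and constants $a,K>0$ with
$$f(y_{i+1})\le f(y_i),\qquad\|y_{i+1}-y_i\|\le K\|\nabla f(y_i)\|\qquad\text{for all }i,$$
$$f(y_{i+1})\le f(y_i)-a\|\nabla f(y_i)\|^2\qquad\text{for }i\in\{n_m\}.$$
If $k_m=o(\log m)$, each such sequence has finite length and converges to a critical point of $f$. Otherwise one of them fails to converge, with $f$ a quartic polynomial on $\mathbb R^4$ and every restart a unit gradient step.

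**Proof:** Łojasiewicz's theorem [8] states that near each point $p$ we have $|f(z)-f(p)|^\theta\le C\|\nabla f(z)\|$ for some $\theta\in(0,1)$. The exponent may be increased after shrinking the neighborhood. On the compact set of accumulation points, $f$ equals $f^*=\lim f(y_i)$. A finite covering of this set gives a $\theta\in(1/2,1)$ with
$$(f(y_i)-f^*)^\theta\le C\|\nabla f(y_i)\|\qquad\text{for all large }i. \tag{3.5}$$

The residual $r=\|\nabla f\|$ is Lipschitz on a ball containing the sequence. The proof that (iii) implies (ii) in Theorem 3.2 uses only inequalities along the run, so it applies with (3.5) in place of (L3). If $k_m=o(\log m)$, then $\Lambda^{k_m}=O(m^\epsilon)$ for every $\epsilon>0$, and (3.2) holds.

Conversely, suppose that $k_m\ge\epsilon\log m$ infinitely often, for some $\epsilon>0$. Take $\theta=3/4$ and $\kappa=e^{2/\epsilon}$. The terms of (3.3) are then unbounded, and Example 3 of the Appendix supplies the sequence. ∎

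## 4. Conjugate Gradient and Variable Metric Methods

The two classical restart methods do not come with a uniform bound of the form (L2). We therefore estimate their cycle lengths directly. Write $g_i=\nabla f(y_i)$ and $s_i=y_{i+1}-y_i=\alpha_id_i$, with $\alpha_i>0$. Fix $0<c_1<c_2<1$. In both methods every step satisfies
$$f(y_{i+1})\le f(y_i)+c_1g_i^Ts_i. \tag{4.1}$$

In the *Fletcher-Reeves method*, $d_i=-g_i$ at restarts. At other iterations,
$$d_i=-g_i+\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\,d_{i-1}.$$
We require the strong Wolfe condition $|g_{i+1}^Ts_i|\le c_2|g_i^Ts_i|$ with $c_2<1/2$. No upper bound is placed on $\alpha_i$.

In the *step-capped Davidon-Fletcher-Powell (DFP) method*, $d_i=-H_ig_i$, with $H_i=I$ at restarts. For a fixed $K>0$ we require $\alpha_i\le K$, and either $\alpha_i=K$ or
$$g_{i+1}^Ts_i\ge c_2\,g_i^Ts_i. \tag{4.2}$$
Within a cycle, $H_{i+1}=H_i$ if (4.2) fails. Otherwise, with $\xi_i=g_{i+1}-g_i$,
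$$H_{i+1}=H_i-\frac{H_i\xi_i\xi_i^TH_i}{\xi_i^TH_i\xi_i}+\frac{s_is_i^T}{s_i^T\xi_i}.$$
This update preserves positive definiteness because $s_i^T\xi_i>0$. (Classical DFP without restarts can fail even on a strongly convex $C^2$ function [7].)

**Theorem 4.1:** Let $f$ be real analytic on $\mathbb R^n$, and suppose that the iterates are bounded and $g_i\ne0$ for all $i$. Then $\{y_i\}$ has finite length and converges to a critical point in each of these cases:

(a) the Fletcher-Reeves method, with $k_m=O(m^\epsilon)$ for every $\epsilon>0$;

(b) the step-capped DFP method, with $k_m=o(\log m)$.

**Proof:** Let $L$ be a Lipschitz constant for $\nabla f$ on a ball containing the iterates.

We first record the estimates of Al-Baali [2] for case (a). Put $v_i=d_i/\|g_i\|^2$, $\tau_i=-g_i^Tv_i$ and $b=c_2/(1-c_2)<1$. At a restart $\tau_i=1$. At other iterations $v_i=v_{i-1}-g_i/\|g_i\|^2$, so
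$$|\tau_i-1|=|g_i^Tv_{i-1}|\le c_2|\tau_{i-1}|.$$
Since $c_2(1+b)=b$, induction gives $|\tau_i-1|\le b$. Expanding the square then gives
$$\|v_i\|^2\le\|v_{i-1}\|^2+3\|g_i\|^{-2}\qquad(i\notin\{n_m\}). \tag{4.3}$$

Thus both methods use descent directions. The numbers $\Delta_i=f(y_i)-f^*$ are positive and decreasing, and (3.5) holds for some $\theta\in(1/2,1)$.

At a restart, (4.2) implies $\alpha_i\ge(1-c_2)/L$, so in both methods the restart step-sizes are bounded away from zero. By (4.1) and (3.5),
$$D_m-D_{m+1}\ge c\|g_{n_m}\|^2\ge cD_m^{2\theta}$$
for large $m$. Hence $g_{n_m}\to0$, and $D_m=O(m^{-\gamma})$ by Lemma 3.1. It remains to show that the cycle lengths $\ell_m$ are summable.

(a) Let $m$ be large and let $i$ lie in cycle $m$. By (4.3), (3.5) and the monotonicity of $\Delta_i$,
$$\|v_i\|^2\le3\sum_{l=n_m}^i\|g_l\|^{-2}\le Ck_m\Delta_i^{-2\theta}.$$
By (4.1), $\Delta_i-\Delta_{i+1}\ge c_1(1-b)\alpha_i\|g_i\|^2$. Since $\|s_i\|=\alpha_i\|g_i\|^2\|v_i\|$, concavity of $t^{1-\theta}$ gives
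$$\|s_i\|\le C\sqrt{k_m}\,\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^\theta}\le C\sqrt{k_m}\,(\Delta_i^{1-\theta}-\Delta_{i+1}^{1-\theta}).$$
Consequently, for large $j$,
$$\sum_{m\in I_j}\ell_m\le C\,2^{-j\gamma(1-\theta)}\max_{m\in I_j}\sqrt{k_m}.$$
The right side is summable in $j$.

(b) Put $\pi_i=-g_i^Ts_i=\alpha_ig_i^TH_ig_i$. Then $\|s_i\|^2\le K\|H_i\|\pi_i$. When an update is made, $s_i^T\xi_i\ge(1-c_2)\pi_i$, so
$$\|H_{i+1}\|\le\|H_i\|+\frac{\|s_i\|^2}{s_i^T\xi_i}\le\lambda\|H_i\|,\qquad\lambda=1+\frac K{1-c_2}.$$
Thus $\|H_i\|\le\lambda^{k_m}$ throughout cycle $m$. By (4.1) and the Cauchy-Schwarz inequality,
$$\ell_m^2\le(K/c_1)\,k_m\lambda^{k_m}(D_m-D_{m+1}).$$
Lemma 3.1 applies with $w_m=(k_m\lambda^{k_m})^{1/2}$, which is $O(m^\epsilon)$ for every $\epsilon>0$. ∎

Both cases include periodic restart, without convexity or isolated critical points. We do not claim that the growth conditions of Theorem 4.1 are necessary for these two methods.

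## APPENDIX

**Example 1** (necessity in Theorem 2.2): Let $G$ be the triangle $\{(u,v)\mid0\le u\le1+v,\ v\le1\}$, with lowest vertex $p=(0,-1)$, and let $\phi(u,v)=v$. Given a continuous non-decreasing $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, define for $z=(u,v)$
$$S(z)=\Big\{z+\tfrac18\|z\|^2(p-z)\Big\},\qquad T(z)=\{(u',v)\in G\mid u'\le\chi(\|z\|)\}.$$

Since $\|z\|^2\le5$ and $G$ is convex, $S$ maps $G$ into itself. It decreases $\phi$ by $\|z\|^2(1+v)/8$. Hence (M1) and (M3) hold with $F=\{0,p\}$. For $z'\in T(z)$ we have $\phi(z')=\phi(z)$ and
$$\|z'\|\le\|z\|+\chi(\|z\|),\qquad\|z'-p\|\le\sqrt2\,\|z-p\|.$$
Thus (M2) holds. The system is semialgebraic if $\chi$ is, and it is calm if $\chi(t)\le Ct$.

Start at $(0,1)$. In a cycle with $k_m\le2$, keep $u=0$. In any other cycle, take $k_m-2$ intermediate steps with $u'=\chi(\|z\|)$, followed by one with $u'=0$. Then $x_m=(0,v_m)$, where
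$$v_{m+1}=v_m-v_m^2(1+v_m)/8\ge v_m-v_m^2/4.$$
The $v_m$ are positive, so all these steps remain in $G$. They decrease to $0$ and satisfy $1/v_{m+1}\le1/v_m+1/3$, which gives $v_m\ge1/m$.

When $k_m\ge3$, the coordinate $u$ therefore reaches at least
$$P_m=\chi^{k_m-2}\big(1/(m+1)\big)$$
during cycle $m$, the exponent denoting composition. Since $x_m\to0$, the run fails to converge if $\limsup P_m>0$. We choose $\chi$ as follows.

(a) If the gaps are unbounded, choose $m_1<m_2<\cdots$ with $k_{m_j}\ge j+2$. Put $t_0=1$ and $t_j=1/(m_j+1)$. Let $\chi(t_j)=t_{j-1}$ for $j\ge1$, interpolate linearly, and set $\chi(0)=0$ and $\chi=1$ on $[t_1,\infty)$. Then $P_{m_j}=1$.

(b) If $k_m\ge\epsilon\log\log m$ infinitely often, take an integer $N\ge e^{2/\epsilon}$ and $\chi(t)=\min\{1,t^{1/N}\}$. Along those indices,
$$P_m\ge\exp\big(-N^2\log(m+1)/(\log m)^2\big)\to1.$$

(c) If $k_m\ge\epsilon\log m$ infinitely often, take $N\ge e^{2/\epsilon}$ and $\chi(t)=\min\{1,Nt\}$. Along those indices,
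$$P_m\ge\min\{1,\ m^2/(N^2(m+1))\}\to1.$$

The remaining examples use the following construction, which attains the growth factor $\Lambda^k$.

**Lemma A:** For each $\kappa>0$ there is a $c_\kappa>0$ with the following property. Given $u\in(0,1]$ and $k\ge3$, there are numbers $q_1,\dots,q_k\in[u,1]$ such that

- $q_1=q_k=u$;
- $|q_{j+1}-q_j|\le\kappa q_j$ for $1\le j<k$;
- two consecutive terms have a common value $U\ge\min\{1,c_\kappa\Lambda^ku\}$.

**Proof:** Let $s=k-3$ if $\kappa\ge1$, and let $s=\lfloor(k-3)B/(A+B)\rfloor$ otherwise. Then $e^{As}\ge e^{-A}\Lambda^{k-3}$. Put $U=\min\{1,e^{As}u\}$.

Starting from $u$, take $s$ steps $q\mapsto\min\{U,(1+\kappa)q\}$, which reach $U$. Repeat $U$ once. For the remaining $k-2-s\ge1$ steps use $q\mapsto\max\{u,(1-\kappa)q\}$. If $\kappa\ge1$, the first of these returns to $u$. If $\kappa<1$, they return to $u$ because $B(k-2-s)\ge As$. ∎

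We use the step at which $U$ is repeated to move another coordinate $w$, on which nothing else depends. Suppose that $w$ may change by any amount up to $\eta_m$ in cycle $m$, and that $\sum\eta_m=\infty$. We can then move $w$ from $0$ to $1$, back to $0$, and so on forever, shortening the last move of each crossing. The resulting run does not converge.

**Example 2** (necessity in Theorem 3.2): Suppose that (3.2) fails. Let
$$G=\{(u,v,w)\mid u\ge0,\ |v|\le u^{1/\theta}\},\qquad\phi=v,\qquad r=\min\{u,1\}.$$
Take $L=1$, $K_0=2$ and $K=\kappa$. The constant $a\in(0,1]$ is chosen below. Let $S(z)$ and $T(z)$ consist of all points of $G$ satisfying (L1) and (L2), respectively.

We have $z\in T(z)$. Also $(u+r,\ v-ar^2,\ w)\in S(z)$, because
$$|v-ar^2|\le u^{1/\theta}+r^{1/\theta}\le(u+r)^{1/\theta}.$$
Thus both mappings have non-empty values. The zeros of $r$ are the points $(0,0,w)$, and near them $\phi\le r^{1/\theta}$. Hence (L3) holds, and the system has type $(\theta,\kappa)$.

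Put $W_j=(\sum_{m\in I_j}\Lambda^{2k_m})^{1/2}$, and for $m\in I_j$ put $t_m=2^{-j\gamma/2}\Lambda^{k_m}/W_j$. Then
$$\sum_{m\in I_j}t_m^2=2^{-j\gamma},\qquad\sum_mt_m\le\sum_j2^{j(1-\gamma)/2}<\infty,\qquad\sum_m\Lambda^{k_m}t_m=\infty. \tag{A.1}$$
The last series is the one in (3.2).

For $m\ge1$ define
$$b_m=\max\{t_m,m^{-\theta\gamma}\},\qquad u_m=\sup_{l\ge m}2^{m-l}b_l,$$
and let $u_0=1$. Then $b_m\le u_m\le1$ and $u_m\le2u_{m-1}$. Since $u_i^2\le\sum_{l\ge i}4^{i-l}b_l^2$, relation (A.1) and the identity $2\theta\gamma=\gamma+1$ give a constant $M$ with
$$\sum_{i\ge m}u_i^2\le\frac43\sum_{l\ge m}b_l^2\le Mm^{-\gamma}\qquad(m\ge1).$$
Set $a=1/(M+1)$ and $v_m=a\sum_{i\ge m}u_i^2$. Then $v_0\le1$, and $v_m\le m^{-\gamma}\le u_m^{1/\theta}$ for $m\ge1$. Thus $(u,v_m,w)\in G$ whenever $u\ge u_m$.

Start at $(u_0,v_0,0)$. The $m$-th restart step goes from $(u_{m-1},v_{m-1},w)$ to $(u_m,v_m,w)$. It decreases $\phi$ by $au_{m-1}^2$ and has length at most $\sqrt2\,u_{m-1}$, so it belongs to $S$.

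If $k_m\le2$, remain at the new point for the rest of the cycle. Otherwise keep $v=v_m$, and let the first coordinate follow Lemma A with $u=u_m$ and $k=k_m$. These steps belong to $T$. At the repeated value, $w$ may move by up to
$$\eta_m=\kappa\min\{1,c_\kappa\Lambda^{k_m}t_m\}.$$
The indices with $k_m\le2$ contribute at most $\Lambda^2\sum t_m<\infty$ to the divergent series in (A.1). Hence $\sum_{k_m\ge3}\eta_m=\infty$, and there is a bounded run that does not converge.

**Example 3** (steepest descent restarts): Let $1/2<\theta<1$ and $\kappa>0$, and take any schedule for which (3.3) fails. Put $\nu=1/(1-\theta)>2$ and
$$f(u,v,\zeta,w)=uv+\frac{|\zeta|^\nu}{2\nu(\nu-1)}.$$
For $\theta=3/4$ this is the polynomial $uv+\zeta^4/24$.

On the convex set $G=\{|\zeta|\le1\}$, the gradient of $f$ is $1$-Lipschitz. Take $\phi=f$, $r=\|\nabla f\|$ and $S(z)=\{z-\nabla f(z)\}$. Then $S$ maps $G$ into itself, and (L1) holds with $K_0=1$ and $a=1/2$. Let $T(z)$ consist of all points of $G$ satisfying (L2) with $K=\kappa$. The function $f$ vanishes at its critical points, and $f\le r^2/2+Cr^{1/\theta}$. Hence (L3) holds, and the system has type $(\theta,\kappa)$.

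The run will have $x_m=(0,0,\zeta_m,w_m)$, where $\zeta_1=1$ and
$$\zeta_{m+1}=\zeta_m-\frac{\zeta_m^{\nu-1}}{2(\nu-1)}\ge\frac{\zeta_m}2.$$
The mean value theorem gives $\zeta_{m+1}^{2-\nu}-\zeta_m^{2-\nu}\le2^{\nu-2}$, so $\zeta_m\ge cm^{-1/(\nu-2)}$. The residual just after the $m$-th restart is therefore
$$b_m=\frac{\zeta_{m+1}^{\nu-1}}{2(\nu-1)}\ge c\,m^{-\theta/(2\theta-1)},$$
and $b_m<1$.

During the intermediate steps keep $v=0$ and $\zeta=\zeta_{m+1}$. Then $f$ is constant and $r\ge\max\{|u|,b_m\}$. If $k_m\le4$, do not move. Otherwise:

1. Move $u$ from $0$ to $\bar u=\min\{1,\kappa\}b_m$.
2. Follow Lemma A from $\bar u$ with $k=k_m-2$.
3. Return to $u=0$.

These are $k_m-1$ steps of $T$. At the repeated value, $w$ may move by up to
$$\eta_m=c\min\{1,\Lambda^{k_m}m^{-\theta/(2\theta-1)}\}.$$
Since $\theta/(2\theta-1)>1$, the indices with $k_m\le4$ contribute a finite amount to (3.3). Thus $\sum_{k_m\ge5}\eta_m=\infty$, and again there is a bounded run that does not converge.

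## REFERENCES

1. P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", SIAM J. Optim., 16 (2005), pp. 531-547.

2. M. Al-Baali, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search", IMA J. Numer. Anal., 5 (1985), pp. 121-124.

3. H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features", Math. Programming, 116 (2009), pp. 5-16.

4. H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods", Math. Programming, 137 (2013), pp. 91-129.

5. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

6. P. Frankel, G. Garrigos and J. Peypouquet, "Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates", J. Optim. Theory Appl., 165 (2015), pp. 874-900.

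7. B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the nonconvergence of the DFP method", arXiv:2608.21708, 2026.

8. S. Łojasiewicz, *Ensembles semi-analytiques*, I.H.É.S., Bures-sur-Yvette, 1965.

9. R. R. Meyer, "On the convergence of algorithms with restart", University of Wisconsin Computer Sciences Department Technical Report #225, Madison, Wisconsin, October 1974.

10. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, New York, 1966.

11. J. Qiu, B. Ma, X. Li and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods", arXiv:2406.02273, 2024.

12. A. Themelis, L. Stella and P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms", SIAM J. Optim., 28 (2018), pp. 2274-2303.

13. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, N.J., 1969.
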